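# SEMIDEFINITE SHIFT-INVARIANT DENSITY MODELS: SUMS OF SQUARES REACH APPROXIMATION ORDER SIX IN THE PLANE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A shift-invariant density model is automatically nonnegative when its generators and coefficients are positive semidefinite $k\times k$ matrices. We study the largest uniform approximation order that such a model, with finitely many bounded and compactly supported generators, can have on smooth densities that may vanish. On the line it is $2k$. In dimension $d\ge3$ it is 2 for $k\le d$ and 4 for all larger $k$. In the plane it is 2 for $k\le2$, 4 for $3\le k\le5$, and 6 for all sufficiently large $k$. The block size at which 6 is reached is not determined.

The main step extends Hilbert's theorem on quartics to smooth functions. On any disc of radius $h$, a nonnegative function on $\mathbb R^2$ with bounded sixth derivatives is within $O(h^6)$ of a sum of squares of polynomials of bounded degree. Nothing is assumed about its zeros. We deduce a risk bound for nonnegative density estimates, and the sharp uniform rate $r^{-6}$ for bivariate trigonometric sums of squares of degree $r$.

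## 1. INTRODUCTION

Many uses of an estimated probability density, such as likelihood or entropy computations, require the estimate to be nonnegative. Blu and Unser [1] estimate a density $p$ from independent samples $x_1,\dots,x_N$ by projecting the empirical measure onto the functions

$$f(x)=\sum_n c_n\,\varphi(x/h-n).\qquad(1)$$

Each sample changes only a few stored quantities, and a generator of approximation order $L$ has bias $O(h^L)$. The estimate can be negative, however. Del Aguila Pla and Unser [2] add a nonnegativity constraint, observe that it is hard to enforce, and impose it on a finer grid only.

One can instead build nonnegativity into the model. Taking $c_n\ge0$ and $\varphi\ge0$ does so, but for B-splines this lowers the order to two [3]. Sums of squares are more flexible and lead to semidefinite programs [4, 5, 6]. The rates in [6] assume that $p$ is itself a sum of squares of smooth functions, which smooth nonnegative functions need not be [7]. The general tool available is the lemma of Fefferman and Phong [8], which uses four derivatives of $p$ and gives squares with two.

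In this paper we ask how much of the order $L$ such models can keep. Theorem 1 shows that sums of squares have order six in the plane, whatever the zero set of $p$. To our knowledge, no order above four was known in this generality. Theorem 2 then gives the best order for every dimension and block size, apart from finitely many block sizes in the plane. Its obstructions adapt arguments of Fawzi, Averkov and Scheiderer [9–12]. The main new content is that these obstructions are attained.

## 2. DESCRIPTION

A *model with blocks of size $k$* consists of finitely many bounded, measurable, compactly supported functions $\Phi_j$ on $\mathbb R^d$, with values in the positive semidefinite $k\times k$ matrices. We replace (1) by the convex cone

$$\mathcal C_h=\Big\{\sum_{n\in\mathbb Z^d}\sum_j\operatorname{tr}\big(C_{j,n}\Phi_j(x/h-n)\big):\ C_{j,n}\succeq0\Big\}.\qquad(2)$$

Its elements are nonnegative and linear in the coefficients. The case $k=1$ gives mixtures. The model has *order $L$* if, for some $C$ and $s$,

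$$\inf_{f\in\mathcal C_h}\|p-f\|_\infty\le C\,h^L\,\|p\|_{C^s}\qquad(3)$$

for all $h\le1$ and all nonnegative, compactly supported $p\in C^s$. Let $L^*(d,k)$ be the supremum of the orders of all such models.

We use the following classical facts.

- A nonnegative quartic in two variables is a sum of squares of quadratics [13].
- Some nonnegative sextics in two variables, and some nonnegative quartics in three, are not sums of squares of polynomials [14].
- A symmetric matrix polynomial that is positive semidefinite on $\mathbb R$ is a sum of terms $vv^T$ with polynomial vectors $v$ [15].
- A nonnegative univariate trigonometric polynomial is the squared modulus of another (Fejér–Riesz).
- A polynomial of degree at most $2k-1$ that is nonnegative on $[-1,1]$ equals $(1+x)S_++(1-x)S_-$, where $S_\pm$ are sums of squares of polynomials of degree less than $k$ (Markov–Lukács).

We also use freely the equivalence of norms on polynomials of bounded degree. The symbols $\lesssim$ and $\asymp$ hide constant factors.

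## 3. MAIN RESULTS

We begin with quartics in $y$ whose coefficients depend on $x$:

$$F(x,y)=y^4+a(x)y^2+b(x)y+c(x),\qquad e=c-a^2/4.$$

For any $B$ we have

$$F=\Big(y^2+\frac{a-B}2\Big)^2+(y,1)\,G(B)\,(y,1)^T,\qquad G(B)=\begin{pmatrix}B&b/2\\ b/2&e+aB/2-B^2/4\end{pmatrix}.\qquad(4)$$

This normal form and the cubic $R(B)=4\det G(B)$ also appear in the proof of Hilbert's theorem by Pfister and Scheiderer [16].

If $F(x,\cdot)\ge0$, it factors as $((y-s)^2+u^2)((y+s)^2+v^2)$ with $u,v\ge0$. Expanding gives

$$R(B)=-B^3+2aB^2+4eB-b^2=-(B-B_0)(B-B_-)(B-B_+),\qquad(5)$$

where $B_0=-4s^2$ and $B_\pm=(u\pm v)^2$. Thus $B_0\le0\le B_-\le B_+$, and $G(B)\succeq0$ for $B\in[B_-,B_+]$. If $F(x,\cdot)>0$, then $B_-<B_+$.

Let $\Delta$ be the product of the squared differences of these three roots. It is a polynomial in $a,b,c$, cubic in $c$ with leading coefficient 256. Half the sum of the squared differences is $I=a^2+12c$. Since $0$ lies between the roots,

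$$a^2+|b|^{4/3}+|c|\lesssim I\asymp(B_+-B_0)^2.\qquad(6)$$

Our task is to pass a polynomial $B(x)$ approximately between $B_-(x)$ and $B_+(x)$.

**Lemma 1** *For every $K$ there are $m$ and $C$ with the following property. Let $a,b,c$ be real polynomials of degree at most 6 with coefficients bounded by $K$. Assume $F\ge0$ on $[-1,1]\times\mathbb R$, and let $0<h\le1$. Then there is a polynomial $E(x)$, with $|E|\le Ch^6$ on $[-h,h]$, such that $F+E$ is a sum of squares of polynomials of degree at most $m$.*

*Proof:* Otherwise there is a sequence of pairs $(F,h)$ whose $i$-th member fails for $m=C=i$. We show that fixed $m$ and $C$ work along a subsequence. We suppress $i$ and pass to subsequences freely. Constants do not depend on $i$. We write $f\prec g$ if $|f|=O(h^\varepsilon|g|)$ for some fixed $\varepsilon>0$, which may decrease from line to line.

*Step 1: reduction.* It suffices to find $\theta_1\in[0,1)$ and a polynomial $B$ of bounded degree such that, with $\rho_1=h^{\theta_1}$,

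$$B=O(1)\quad\text{and}\quad G(B)\succeq-O(h^6)\,\mathrm{Id}\qquad\text{on }[-\rho_1,\rho_1].\qquad(7)$$

Indeed, put $X=(x/\rho_1)^{2j}$ with $j$ large, so that $X\le h^6$ on $[-h,h]$. Set

$$\tilde B=B+C_1(h^6+X),\qquad E=C_2(h^6+X+X^2).$$

On $[-\rho_1,\rho_1]$, passing to $\tilde B$ raises the upper left entry of $G$ by $C_1(h^6+X)$ and changes the lower right entry by $O(h^6+X)$. Outside this interval, $\tilde B\ge1$ for large $C_1$, while $b^2$ and the lower right entry are $O(X^2)$. Hence $G(\tilde B)+\operatorname{diag}(0,E)\succeq0$ on $\mathbb R$ for suitable $C_1,C_2$. By (4) and the matrix factorization, $F+E$ is a sum of squares. Their degrees are bounded because the degree of $F+E$ is.

*Step 2: normalization.* Write $I=\sum I_jx^j$ and let

$$r=\min\Big\{1,\ \max\big(h,\ \max_{j\le5}|I_j|^{1/(6-j)}\big)\Big\}.$$

Replace $F$ by $r^{-6}F(rx,r^{3/2}y)$ and $h$ by $h/r$. The conclusion of the lemma is invariant under this change. The new $I$ has bounded coefficients, and by (6) so do $a,b,c$.

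If $h$ stays away from $0$, then (7) holds with $B=0$ and $\theta_1=0$. So assume $h\to0$, in which case $\max_{j\le5}|I_j|\ge1$. The limit of $I$ is nonnegative near $0$ and vanishes there to order at most 5, hence at most 4. Therefore

$$|I_j|\gtrsim1\quad\text{for some }j\le4.\qquad(8)$$

Finally, add to $c$ a constant in $[h^6,2h^6]$, chosen so that $|\Delta(0)|\gtrsim h^{18}$. Now $F\ge h^6$.

*Step 3: an annulus.* Consider functions $f$ that are analytic and $O(h^{-C})$ on the annulus $\{|x|=h^\theta:\theta\in J\}$, where $J$ is an open interval. We may assume that each Laurent coefficient has modulus $h^{v_j+o(1)}$, with $v_j\in(-\infty,\infty]$.

If all $v_j$ are infinite, Cauchy's estimates make $f$ smaller than every power of $h$ on each of these circles. Otherwise they show that only finitely many terms matter on a compact part of $J$. Then, outside a discrete set of $\theta$, one term *dominates*: the sum of the moduli of the others is $\prec$ this term, at $\theta$ and at all nearby exponents. We call such a $\theta$ *regular*, and denote the power of the dominant term by $\operatorname{ind}f$. It is the winding number of $f$ on the circle.

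Choose $J\subset(0.99,1)$ on which one term of $\Delta$ dominates. On this annulus $|\Delta|\gtrsim h^{18}$, so the roots of $R$ are distinct, with differences $\gtrsim h^9$. They are real on both real half-axes. By Schwarz reflection they are single-valued analytic functions $\beta_1,\beta_2,\beta_3$. We label them to equal $B_0,B_-,B_+$ on the positive half-axis.

Fix $\theta\in J$ regular for $I$ and for the three differences, and put

$$\rho=h^\theta,\qquad\omega=\beta_3-\beta_1,\qquad w=\beta_3-\beta_2,\qquad\mu=\operatorname{ind}\omega,\qquad\nu=\operatorname{ind}w.$$

By (6), $\operatorname{ind}I=2\mu$. By (8), $\mu\in\{0,1,2\}$ and $\omega(\rho)\gtrsim\rho^2$, with $\omega(\rho)\asymp\rho^2$ if $\mu=2$.

By (6) and the equivalence of norms, $|\beta_i|\lesssim|\omega|$ on circles with exponent near $\theta$. Since $\mu\ge0$, Cauchy's estimate on $|x|=\rho h^\varepsilon$ gives

$$\beta_i-\beta_i^+\prec\omega\qquad\text{for }|x|\asymp\rho,\qquad(9)$$

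where $f^+$ denotes the part of a Laurent series with nonnegative powers.

On the positive half-axis, $w$ and $\beta_2-\beta_1$ lie between $0$ and $\omega$. So each of them is either $\prec\omega$ at radius $\rho$ or has index $\mu$. We distinguish three cases:

- (A) $w\prec\omega$;
- (B) not (A), and $\operatorname{ind}(\beta_2-\beta_1)\le2$;
- (C) not (A), and $\operatorname{ind}(\beta_2-\beta_1)\ge3$.

*Step 4: cases (A) and (B).* We choose $B$ by a Chebyshev problem and count the zeros of $R(B)$ in two ways.

If $\nu\ge0$, let $W$ be the part of $w$ with powers at least $\nu$, and set

$$B^0=\beta_2^++W/2,\qquad H=\operatorname{span}\{1,\dots,x^{\nu-1},W\}.$$

If $\nu<0$, which occurs only in case (A), one of $\beta_2,\beta_3$ has a coefficient of $x^\nu$ at least half as large in modulus as that of $w$. Let $B^0=\beta_j^+$ for the other one, and let $H$ be the constants.

Put $\nu_+=\max(\nu,0)$. By construction, every $B\in B^0+H$ has the following property.

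(P) In each of $B-\beta_2$ and $B-\beta_3$, the terms of power greater than $\nu_+$ vanish or are dominated by a term of power at most $\nu_+$.

After scaling $x$ by $\rho$, the space $H$ tends to the polynomials of degree at most $\nu_+$. It is therefore a Chebyshev space of dimension $\nu_++1$ on $[-\rho,\rho]$. Its supremum norms on $[\rho/2,\rho]$ and on the disc $|x|\le\rho$ are comparable.

Let $\chi=h^{20}+\operatorname{dist}(B^0,[B_-,B_+])$. Take the smallest $t\ge0$ for which some $B\in B^0+H$ satisfies

$$B_--t\chi\le B\le B_++t\chi\qquad\text{on }[-\rho,\rho].\qquad(10)$$

Then $t\le1$, and $B$ is bounded on the disc. If $t\le h^{20}$, a Taylor polynomial of $B$ of large fixed degree satisfies (7) with $\rho_1=\rho h^\varepsilon$.

Suppose $t>h^{20}$. There are $\nu_++2$ points at which $B$ alternately meets the two bounds in (10), since otherwise an element of $H$ with suitable signs would let us decrease $t$. Between consecutive points, $B$ crosses both $B_-$ and $B_+$. So the analytic function $R(B(x))$ has at least $2\nu_++2$ distinct real zeros.

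At a point where $B$ meets the upper bound, $|R(B)|\ge h^{120}$. By the maximum principle, no $B-\beta_i$ is smaller than every power of $h$. We can thus choose $\theta'<\theta$, as close to $\theta$ as we wish, regular for all three. On the circle of radius $\rho'=h^{\theta'}$ we claim that

$$\operatorname{ind}(B-\beta_2)\le\nu_+,\qquad\operatorname{ind}(B-\beta_3)\le\nu_+,\qquad\operatorname{ind}(B-\beta_1)\le2.\qquad(11)$$

The first two bounds follow from (P). We prove the third in each case.

In case (A), (9) gives $B^0-\beta_2\prec\omega$. By (10), $B-B^0\prec\omega$ on $[\rho/2,\rho]$, hence on $|x|=\rho$, and hence on $|x|=\rho'$ if $\theta'$ is close to $\theta$. So $B-\beta_1=\omega(1+o(1))$ has index $\mu\le2$.

In case (B), $\nu=\mu$ and $w=h^{o(1)}\omega$. By (9), $B^0=\beta_2+w/2+o(w)$, so $\chi(\rho)=h^{20}$. Then (10) gives

$$(B-\beta_1)(\rho)\ge\tfrac12(\beta_2-\beta_1)(\rho).$$

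Consequently the maxima of $|\beta_2-\beta_1|$ and $|B-\beta_2|$ on $|x|=\rho$ are $\lesssim$ that of $|B-\beta_1|$. In both of these summands the terms of power greater than 2 are $\prec$ the maximum. The same is therefore true of their sum $B-\beta_1$. This proves (11).

By the argument principle, $R(B)$ has at most $2\nu_++2$ zeros in $|x|\le\rho'$. So equality holds throughout (11), and the crossings already found are the only zeros. In particular, $B$ stays on the same side of $[B_-,B_+]$ from each extreme alternation point to the neighboring endpoint $\pm\rho'$.

If $\nu_+$ is even, these two sides are opposite, so $B$ exceeds all three roots at exactly one endpoint. But all indices in (11) are even, so each $B-\beta_i$ has the same sign at both endpoints. This is a contradiction.

If $\nu_+$ is odd, the two sides agree, while $B-\beta_2$ and $B-\beta_3$ have opposite signs at the two endpoints. If $B>B_+$ at $\rho'$, then $B<\beta_2\le B_+$ at $-\rho'$. If $B<B_-$ at $\rho'$, then $B$ exceeds two roots at $-\rho'$, and so exceeds $B_-$. Both are contradictions. Cases (A) and (B) are complete.

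*Step 5: case (C).* Here $\beta_2-\beta_1\prec\omega$. If $\mu=1$, then $\beta_1$ and $\beta_2$ are the two largest roots on the negative half-axis, so the change $x\mapsto-x$ leads to case (A).

If $\mu=0$, all three functions $B^0-\beta_i$ have index 0, so $R(B^0)$ has no zero in the disc. As $B^0$ lies strictly between $B_-$ and $B_+$ at $\rho$, it does so on all of $[-\rho,\rho]$. A Taylor polynomial of $B^0$ then satisfies (7).

Let $\mu=2$. Then $\operatorname{ind}\Delta\ge14$, so $\Delta=O(\rho^{14})$. On $[\rho/2,\rho]$ this gives $B_0,B_-=O(\rho^3)$ and $B_+\asymp\rho^2$. By (5) and the equivalence of norms,

$$b=O(\rho^4),\qquad e=O(\rho^5)\qquad\text{for }|x|\le2\rho.\qquad(12)$$

Since $4a^2=I-12e$, the polynomial $a$ has exactly two zeros in this disc, both of modulus less than $\rho_1=\rho h^\varepsilon$. Hence

$$a=u(x)\,(\xi^2-s),\qquad\xi=x-x_0,\qquad|x_0|+|s|^{1/2}\lesssim\rho_1.$$

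Here $x_0$ and $s$ are real. The polynomial $u$ has bounded coefficients, satisfies $|u|\asymp1$ on the disc, and is positive on its real diameter.

Put $\sigma=h^{6/5}$. Because $\theta>0.99$, we have $\rho^4\prec\sigma^3$ and $\rho^5\prec\sigma^4$. There are three ranges of $s$.

*(i) $s\le-\sigma^2$.* Then $a\gtrsim\sigma^2$, $c\gtrsim\sigma^4$ and $b=o(\sigma^3)$. So $G(a)\succeq0$, and $B=a$ satisfies (7).

*(ii) $|s|<\sigma^2$.* Put $\tau=(\xi^2+\sigma^2)^{1/2}$. Let $a^\flat,b^\flat,e^\flat$ be the Taylor polynomials of $a,b,e$ at $x_0$, of degrees $2,3,4$. On all of $\mathbb R$ we have $b^\flat=o(\tau^3)$ and $e^\flat=o(\tau^4)$ by (12), and $a^\flat+O(\sigma^2)\asymp\tau^2$. Consider the quartic

$$F^\flat=(y^2+a^\flat/2)^2+b^\flat y+e^\flat+K_2\sigma^5.$$

It is positive for $|\xi|+|y|\ge K_1\sigma$ if $K_1$ is large. Elsewhere it is at least $F+K_2\sigma^5-O(\sigma^5)$. So it is nonnegative if $K_2$ is large.

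By Hilbert's theorem, $F^\flat$ is a sum of squares of quadratics. After an orthogonal change, only one of them contains $y^2$. This yields a decomposition (4) of $F^\flat$ with a positive semidefinite matrix and a polynomial $B_H$ of degree at most 2. The diagonal entries force $0\le B_H\lesssim\tau^2$. Restoring the Taylor remainders gives, on $[-\rho,\rho]$,

$$G(B_H)\succeq-C\tau\operatorname{diag}(\tau^2,\tau^4).$$

On the other hand, for a small constant $\kappa$ and some $\kappa'>0$,

$$G(\kappa\tau^2)\succeq\kappa'\operatorname{diag}(\tau^2,\tau^4)-C\sigma^4\,\mathbf 1_{\{|\xi|\le C\sigma\}}\operatorname{diag}(0,1).$$

Let $\lambda=K_3\tau^2/\sigma$, so that $K_3\tau\le\lambda=o(1)$ on $[-\rho,\rho]$. Set $B=(1-\lambda)B_H+\lambda\kappa\tau^2$. The matrix $G(B)$ is concave in $B$. For large $K_3$ we therefore get $G(B)\succeq-O(\sigma^5)\,\mathrm{Id}$. Since $\sigma^5=h^6$, this is (7).

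*(iii) $s\ge\sigma^2$.* We use a fixed point. Let $\mathcal K$ be the compact convex set of real polynomials of degree at most $m_0$ with $|B|\le h^{2.6}$ on $|x|\le\rho$. The degree $m_0$ is fixed, with $\varepsilon m_0>21$.

For $B\in\mathcal K$, let $\Gamma(B)$ consist of those $B'\in\mathcal K$ for which

$$\begin{pmatrix}B'&b/2\\ b/2&e+B^2/4+B'(a-B)/2\end{pmatrix}\succeq-h^{19}\,\mathrm{Id}\qquad\text{on }[-\rho_1,\rho_1].\qquad(13)$$

The map $\Gamma$ has convex values and a closed graph. For $B'=B$ the matrix is $G(B)$. By Kakutani's theorem, (7) follows once every $\Gamma(B)$ is nonempty.

Fix $B\in\mathcal K$. Since $B=o(\sigma^2)$, Rouché's theorem and the sign changes of $a$ give

$$(a-B)/2=v(x)\big((x-x_1)^2-\delta^2\big).$$

Here $\sigma\lesssim\delta\lesssim\rho_1$ and $|x_1|\lesssim\rho_1$, while $|v|\asymp1$ on $|x|\le\rho$ and $v>0$ on the real diameter. Put $Y=y/\sqrt v$. On the real circle $(x-x_1)^2+Y^2=\delta^2$ we have

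$$b\sqrt v\,Y+e+B^2/4=F\ge h^6.$$

Replace $b\sqrt v$ by its Taylor polynomial of degree $m_0$. The error is $O(h^{20})$ for $|x|\lesssim\rho_1$. We obtain a polynomial $P(x,Y)$, affine in $Y$ and positive on the circle.

Substitute $x-x_1=\delta(\zeta+\zeta^{-1})/2$ and $Y=\delta(\zeta-\zeta^{-1})/(2i)$, and let $T=\rho/\delta$. Then $P$ is a Laurent polynomial in $\zeta$ of bounded degree. By (12) it is $O(\rho^5)$ on $|\zeta|=T$.

The Fejér–Riesz theorem gives $P=g(\zeta)\overline{g(1/\bar\zeta)}$. Let $M(t)$ be the maximum of $|g|$ on $|\zeta|=t$. For bounded degrees, the maximum of a product is comparable to the product of the maxima. So $M(T)M(1/T)\lesssim\rho^5$. Multiplying $g$ by $\zeta$ multiplies $M(T)/M(1/T)$ by $T^2$. After multiplying by a suitable power of $\zeta$, we therefore have

$$M(T)^2+M(1/T)^2\lesssim T\rho^5.$$

Write $g=g_0(x)+g_1(x)Y$ with complex polynomials $g_0,g_1$. Then $g_1=(g(\zeta)-g(1/\zeta))/(2Y)$, and $|Y|\asymp\rho$ on $|\zeta|=T$. By the maximum principle,

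$$|g_1|^2\lesssim\rho^4/\delta\lesssim h^{2.76}\qquad\text{for }|x|\le\rho/4.$$

For all real $x,Y$ we have

$$|g_0+g_1Y|^2=P+|g_1|^2\big((x-x_1)^2+Y^2-\delta^2\big),$$

because the difference is affine in $Y$ and vanishes on the circle. So the matrix in (13), with $|g_1|^2/v$ in place of $B'$, is positive semidefinite up to $O(h^{20})$.

The function $|g_1|^2/v$ extends analytically from the real axis to $|x|\le\rho/4$, where it is $O(h^{2.76})$. Its Taylor polynomial of degree $m_0$ thus lies in $\mathcal K$ and satisfies (13). All these estimates are uniform in $B\in\mathcal K$, which completes the proof. □

This lemma handles the only difficult type of zero that a nonnegative function can have below order six.

**Theorem 1** *There are absolute constants $m$ and $C$ with the following property. Let $p\in C^6(\mathbb R^2)$ be nonnegative, with all derivatives of order six bounded by $A$. For every disc of radius $h$, there is a sum of squares $S$ of polynomials of degree at most $m$ such that $|p-S|\le CAh^6$ on the disc.*

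*Proof:* Center the disc at $0$ and write $z=(x,y)$. If $A=0$, then $p$ is a nonnegative polynomial of degree at most 4 and Hilbert's theorem applies. Otherwise scale $p$ so that it is within $|z|^6$ of its Taylor polynomial $f_0+\dots+f_5$, where $f_j$ is homogeneous of degree $j$. It suffices to approximate

$$f=f_0+\dots+f_5+|z|^6\ge0.$$

Let $r=\max_{j\le5}\|f_j\|^{1/(6-j)}$. We may assume $r>0$. Replacing $f$ by $r^{-6}f(rz)$ and $h$ by $h/r$, we may assume $r=1$.

These $f$ form a compact set. For $h$ bounded below we can take $S=0$. So we need only treat small $h$ and a neighborhood of one such polynomial $f^*$. It vanishes at $0$ to order $0$, $2$ or $4$. After a rotation, $f^*(0,y)$ has the same order.

Apply the Weierstrass preparation theorem, with the coefficients of $f$ as parameters. On a fixed neighborhood of $0$ we get

$$f(x,y)=U(x,y)^2\,F\big(x,y-\eta(x)\big),$$

where $F$ is $1$, or $y^2+c(x)$, or $y^4+a(x)y^2+b(x)y+c(x)$. All these functions are analytic with uniform bounds. For some fixed $r_0$ we have $F\ge0$ on $[-r_0,r_0]\times\mathbb R$. This holds for small $y$ because $f\ge0$, and for the other $y$ because $a,b,c$ are small.

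Replace $U,\eta,a,b,c$ by their Taylor polynomials of degree 5, and add $Kx^6$ to $c$ with $K$ large. This keeps $F\ge0$ on the strip and changes $f$ by $O(|z|^6)$.

In the second case, $c$ is then nonnegative on $\mathbb R$ if $K$ is large enough, so $F$ is a sum of squares. In the third case, Lemma 1, applied after a fixed scaling of $x$, makes $F+E$ a sum of squares with $E=O(h^6)$ on $[-h,h]$. Substituting $y-\eta(x)$ and multiplying by $U^2$ preserves sums of squares of bounded degree. □

In higher dimensions we need an analogue for cubics. It is a polynomial relative of the Fefferman–Phong lemma and uses very small blocks.

**Lemma 2** *For each $d$ there is $C$ with the following property. If $T$ is a cubic and $T+|x|^4\ge0$ on $\mathbb R^d$, then*

$$T+C=\sum_{i,\pm}(1\pm x_i)S_{i,\pm},$$

*where each $S_{i,\pm}$ is a sum of squares of affine functions.*

*Proof:* The right-hand sides form a closed cone, since every term is nonnegative on $[-1,1]^d$. Let $\Lambda$ be a linear functional on cubics that is nonnegative on this cone. We must show that $\Lambda(T)\ge-C\Lambda(1)$. By adding a small multiple of integration over the cube, we may assume that $\Lambda$ is positive definite on affine functions. Normalize so that $\Lambda(1)=1$.

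For affine $\ell$ we have $|\Lambda(x_i\ell^2)|\le\Lambda(\ell^2)$. Hence $|\Lambda(x_i\ell\ell')|^2\le\Lambda(\ell^2)\Lambda(\ell'^2)$, and in particular $\Lambda(x_i^2)\le1$. Center and rotate the coordinates so that the covariance of $\Lambda$ is $\Sigma=\operatorname{diag}(s_i^2)$, with $s_1\ge\dots\ge s_d$. Then $|\Lambda(x_ix_jx_l)|\lesssim s_js_l$.

For $i\le j\le l$ and signs $\alpha,\alpha'$, put $v=e_i+\alpha e_j+\alpha'(s_l/s_j)e_l$. We have

$$\sum_{\alpha,\alpha'}\alpha\alpha'\,v^{\otimes3}=24\,\frac{s_l}{s_j}\operatorname{Sym}(e_i\otimes e_j\otimes e_l),\qquad s_j^2\,vv^T\preceq9\Sigma.$$

So the third-moment tensor of $\Lambda$ equals $\sum_vt_vv^{\otimes3}$ with $|t_v|\lesssim s_j^2$. Take $q_v=\kappa s_j^2$, with $\kappa=\kappa(d)$ so small that $\sum_vq_vvv^T\preceq\Sigma$.

Let $\xi_v$ be independent centered random variables whose two values are the roots of $\xi^2-(t_v/q_v)\xi-q_v$. They are bounded, with variance $q_v$ and third moment $t_v$. Add to $\sum_v\xi_vv$ an independent, bounded, symmetric vector with the remaining covariance. The result $Z$ is bounded by a constant depending on $d$ and has the moments of $\Lambda$ up to degree 3. Thus $\Lambda(T)=\mathbb E\,T(Z)\ge-C$. □

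We can now give the orders.

**Theorem 2** *There is an integer $k_0\ge6$ such that the following values hold.*

| Dimension | Block size | $L^*(d,k)$ |
|---|---|---|
| $d=1$ | $k\ge1$ | $2k$ |
| $d\ge2$ | $k\le d$ | $2$ |
| $d=2$ | $3\le k\le5$ | $4$ |
| $d=2$ | $k\ge k_0$ | $6$ |
| $d\ge3$ | $k\ge d+1$ | $4$ |

*Each value is attained by a model with $C^\infty$ generators, with $s=L^*$ in (3). For $6\le k<k_0$ we have $4\le L^*(2,k)\le6$.*

*Proof:* We first construct the models. Take a smooth $\psi\ge0$ supported in $[-1,1]^d$ with $\sum_n\psi(x-n)=1$. Let $v_j$ be the vector of monomials of degree at most $j$.

The generators $\psi(x)(1\pm x_i)v_jv_j^T$ reproduce, on each translated cube, the Taylor polynomial of $p$ of degree $2j+1$ up to a constant $O(h^{2j+2})$ in three situations:

- $j=0$, because an affine function that is nonnegative on the cube is a nonnegative combination of the $1\pm x_i$;
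- $j=1$, by Lemma 2;
- $d=1$ and $j=k-1$, by the Markov–Lukács theorem.

Summing with the partition of unity gives the orders $2$, $4$ and $2k$, with blocks of size $1$, $d+1$ and $k$. In the plane, Theorem 1 gives order 6 for the generator $\psi v_mv_m^T$.

Conversely, suppose that a model has order greater than $2\ell$. Let $q$ be a nonnegative polynomial of degree at most $2\ell$. The functions $h^{2\ell}q(x/h)$, multiplied by a fixed cutoff, are bounded in $C^s$. By (3), $q$ is a limit of elements of $\mathcal C_1$ on the unit cube.

Only finitely many translated generators $\Phi_\alpha$ meet the cube. Compress each to the range of its integral over the cube. A bound on the function then bounds its coefficient matrices, so in the limit

$$q(x)=\sum_\alpha\operatorname{tr}\big(C_\alpha\Phi_\alpha(x)\big),\qquad C_\alpha\succeq0.\qquad(14)$$

The functions involved span a finite-dimensional space. So (14) holds outside a null set that does not depend on $q$. We draw two consequences.

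*First, $k\ge D:=\binom{d+\ell}{d}$.* This is the Ramsey argument of [9, 10]. Take many points, any $D$ of which are unisolvent for polynomials of degree at most $\ell$. For a subset $X$, let $V_\alpha(X)$ be the sum of the ranges of $\Phi_\alpha(x)$ over $x\in X$. By Ramsey's theorem we can keep $2D$ points on which $\dim V_\alpha(X)=u_\alpha(|X|)$ whenever $|X|\le D$.

Apply (14) to a square that vanishes at exactly $D-1$ of these points. Each $C_\alpha$ annihilates the corresponding $V_\alpha$, yet $q$ is positive at the other points. So $u_\alpha(D-1)<u_\alpha(D)$ for some $\alpha$. If $u_\alpha(j)=u_\alpha(j+1)$, then $u_\alpha$ is constant from $j$ on. This $u_\alpha$ is therefore strictly increasing, and $k\ge u_\alpha(D)\ge D$.

*Second, every nonnegative polynomial $Q$ of degree at most $2\ell$ is a sum of squares.* We follow the idea of [11, 12]. Gather the blocks into one matrix $\Phi$. The symmetric matrices $C$ for which $\operatorname{tr}(C\Phi)$ is a polynomial $q_C$ of degree at most $2\ell$ form a linear space. For almost every $x$, the equations $\operatorname{tr}(C\Psi\Psi^T)=q_C(x)$, taken over this space, have the solution $\Psi=\Phi(x)^{1/2}$.

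By semialgebraic choice there is a semialgebraic solution $\Psi(x)$, and it is analytic near some point $x^*$. By (14), every nonnegative $q$ is then a sum of squares of elements of one finite-dimensional space of analytic germs at $x^*$. By elimination, this space has a basis $g_j$ whose lowest homogeneous parts, of degrees $d_j$, are linearly independent [17].

Take $q(x)=\delta^{2\ell}Q((x-x^*)/\delta)$. Then $Q(z)$ is a positive semidefinite quadratic form in the functions $\delta^{-d_j}g_j(x^*+\delta z)$. As $\delta\to0$, these converge to independent polynomials. The Gram matrices therefore stay bounded, and a limit expresses $Q$ as a sum of squares.

The first consequence bounds the order by $2k$ for $d=1$, by 2 for $k\le d$, and by 4 for $d=2$ and $k\le5$. The second bounds it by 6 for $d=2$ and by 4 for $d\ge3$. □

The same proof shows that measuring the error in $\mathbf L^2$ raises these upper bounds by at most $d/2$, since rescaling a cell of size $h$ changes that norm by the factor $h^{d/2}$. So in two or more dimensions no block size gives arbitrarily high order in either norm.

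We now return to estimation.

**Corollary 1** *Take one of the models of order $L$ constructed in Theorem 2. Let $p$ be a density supported in a known cube, with $\|p\|_{C^L(\mathbb R^d)}\le A$, and let $h\le1$. Let $p_{\rm est}$ minimize*

$$\|f\|_{\mathbf L^2}^2-\frac2N\sum_if(x_i)$$

*over the $f\in\mathcal C_h$ that have integral 1 and use only translates meeting the cube. Then $p_{\rm est}$ is a probability density, and*

$$\mathbb E\,\|p-p_{\rm est}\|_{\mathbf L^2}^2\le C\Big(h^{2L}+\frac1{Nh^d}\Big),$$

*where $C$ depends only on the model, the cube and $A$.*

*Proof:* The feasible set is closed and convex, and it spans a space $V$ of dimension $O(h^{-d})$. By Theorem 2 and a normalization of the mass, it lies within $O(h^L)$ of $p$.

The estimate is the projection onto this set of $q=\sum_j\big(\frac1N\sum_i\phi_j(x_i)\big)\phi_j$, where $(\phi_j)$ is an orthonormal basis of $V$. The mean of $q$ is the projection of $p$ onto $V$, and its variance is at most $\|p\|_\infty\dim V/N$. The bound follows because projection onto a convex set is nonexpansive. □

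In the plane this gives the risk $O(N^{-6/7})$ with $O(N^{1/7})$ blocks of fixed size. As in [1], the data enter only through local sums, here $\sum_i\Phi_j(x_i/h-n)$, and a new sample changes a bounded number of them. Computing the estimate from these sums is a semidefinite program.

Theorem 1 also applies to trigonometric sums of squares. In two variables every nonnegative trigonometric polynomial is such a sum [18], but that theorem does not control the degree. Bach and Rudi [19] prove the rate $r^{-2}$ in degree $r$ without assumptions on the zeros. Zhao and Gan [20] obtain degree bounds of fourth-root type, with a lower bound that comes from a quartic in four variables. In two variables the exponent is six.

**Corollary 2** *There is an absolute constant $C$ with the following properties. For every integer $r\ge1$, every nonnegative $2\pi$-periodic $p\in C^6(\mathbb R^2)$ is uniformly within $C\|p\|_{C^6}r^{-6}$ of a sum of squares of trigonometric polynomials of degree at most $Cr$. If $p$ is a trigonometric polynomial of degree at most $r$, then $p+C\|p\|_{C^6}r^{-6}$ is such a sum. The uniform rate cannot be improved to $o(r^{-6})$, even on a bounded family of nonnegative trigonometric polynomials of degree at most 6.*

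*Proof:* Assume $\|p\|_{C^6}=1$ and $m\ge3$. Let $J_r$ be the $(m+2)$-th power of the tensor Dirichlet kernel of degree $r$, normalized by $J_r(0)=1$. Then $|J_r(z)|\lesssim(1+r|z|)^{-m-2}$ on the torus. On the uniform grid $(z_n)$ with $2(m+2)r+1$ points per axis, $\sum_nJ_r(z-z_n)^2$ is a constant $\gamma\ge1$.

Apply Theorem 1 with $h=1/r$ in the coordinates $\sin(z-z_n)$, taken componentwise, after a fixed cutoff. The resulting sum of squares differs from the Taylor polynomial by a polynomial of degree at most $2m$. We thus get trigonometric sums of squares $S_n$ of bounded degree with

$$|p-S_n|\lesssim r^{-6}(1+r|z-z_n|)^{2m}$$

on the torus. Then $S=\gamma^{-1}\sum_nJ_r(\cdot-z_n)^2S_n$ proves the first claim.

For the second claim, $g=p-S$ has degree $O(r)$. Let $\mathcal J$ be convolution with $J_{C'r}^2$, normalized to have integral 1. By Bernstein's inequality, $\mathcal J$ is within $1/2$ of the identity on polynomials of that degree if $C'$ is large. So $g=\mathcal J\tilde g$ with $\|\tilde g\|_\infty\le2\|g\|_\infty$. Hence $g+2\|g\|_\infty$ is a nonnegative average of squares.

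For sharpness, let $Q$ be a nonnegative bivariate sextic that is not a sum of squares, and put $p_\delta(z)=\delta^6Q(\delta^{-1}\sin z)$ for $0<\delta\le1$. Suppose that, along a sequence $r\to\infty$, all $p_\delta$ are within $o(r^{-6})$ of some $|V|^2$, where $V$ is a vector of trigonometric polynomials of degree $O(r)$.

Let $r\delta\to0$ slowly and put $U(z)=\delta^{-3}V(\delta z)$. Then $|U|^2\to Q$ and $|U|\lesssim1+|z|^3$, while the spectrum of $U$ shrinks to $0$. A subsequence of the kernels $\langle U(z),U(z')\rangle$ converges locally uniformly to a positive semidefinite kernel with spectrum $\{0\}$, that is, to a polynomial kernel. Its diagonal $Q$ would be a sum of squares, which is a contradiction. □

## 4. CONCLUSION

Building nonnegativity into a shift-invariant model through semidefinite coefficients has a cost that depends on the dimension. On the line, any order is available with large enough blocks. From dimension three on, the uniform order stops at four, and blocks of size $d+1$ already reach it. In the plane it stops at six, and it reaches six for every nonnegative $C^6$ function.

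Two questions remain open here. Our proof of Theorem 1 uses compactness, so it gives no value for $m$ or for the smallest planar block size of order six. We have also only bounded the saturation orders in $\mathbf L^2$, without determining them.
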